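# Approximability of $k$-stable matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching is $k$-stable if no other matching makes $k$ or more of the $n$ agents better off. Aziz, Csáji, and Cseh proved that deciding its existence is NP-complete in the house allocation, marriage, and roommates models. We give a polynomial-time 2-approximation for the smallest such $k$ in all three models, with or without ties. Assuming the Unique Games Conjecture, whose proof appeared in a 2026 preprint, every smaller factor is NP-hard for house allocation, even with strict preferences, and for the other two models with ties. For house allocation we obtain a full dichotomy for constants $0<c\le s<1$. Given that a $cn$-stable matching exists, an $sn$-stable one can be found in polynomial time if $s\ge 2c$, and the task is hard in the same sense otherwise. The marriage model with strict preferences admits the better factor $11/6$.

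## 1 Introduction

A central agency that announces a matching has to expect protest from any large group of agents who could all do better in one alternative matching. The notion of $k$-stability bounds the size of such groups. The best possible bound is NP-hard to compute, so we ask how close an efficient mechanism can get to it.

**Input types.** We consider three markets.

- *House allocation model.* Agents rank objects, and objects have no preferences.
- *Marriage model.* Men and women rank members of the opposite side.
- *Roommates model.* Agents rank each other, and there are no sides.

In each market, the lists may be complete or incomplete, and ties may be allowed or forbidden. This makes twelve variants.

**Optimality condition.** Aziz, Csáji, and Cseh (2025) study whether a $cn$-stable matching exists, for a constant $c$. We refine their classification with a second constant $s\ge c$: if a $cn$-stable matching exists, can an $sn$-stable one be found? Their problem is the case $s=c$. Their hardness proofs separate values of $k$ that differ by an additive constant, whereas ours separate values whose ratio approaches 2. Their algorithms for general preferences guarantee a fixed fraction of $n$, whereas ours compete with the optimum of the given instance.

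**Structure of the paper and techniques.** Section 2 reviews earlier work, and Section 3 states the main theorem. Section 4 contains the 2-approximation, which rounds a lottery over matchings, and the central reduction, which starts from unique games. Section 5 beats the factor 2 for strict marriage instances with two runs of the Gale–Shapley algorithm, and transfers hardness to the two-sided and roommates markets. Section 6 lists what remains open.

## 2 Related work

### 2.1 Majority stability and $k$-stability

Thakur (2021) introduced majority stability, which is the case $k=(n+1)/2$. The closest work to ours is that of Aziz, Csáji, and Cseh (2025). They show that $k$-stability can be verified in polynomial time. They prove that the existence of a $cn$-stable matching is NP-complete for $0<c<1$ in house allocation, for $c\le 1/2$ in the marriage model, and for $c\le 2/3$ in the roommates model. They also construct $cn$-stable matchings for $c>1/2$ in the marriage model and for $c>5/6$ in the roommates model. We know of no earlier approximation guarantee for the smallest $k$.

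### 2.2 Popularity and other relaxations

Popularity also counts the agents who lose from a change. McCutchen (2008) showed that minimizing the unpopularity margin is NP-hard. Kavitha, Mestre, and Nasre (2011) compute popular lotteries over matchings by linear programming, and our linear program is modelled on theirs. The two-level preferences in Section 5.1 follow an idea of Kavitha (2014) and of Cseh and Kavitha (2018). Approximability has also been studied for other objectives, such as the number of envy-free agents (Kamiyama, Manurangsi, and Suksompong, 2021). Glitzner and Manlove (2026) consider a different minimax objective, based on blocking pairs.

### 2.3 Unique games

We call a problem *UG-hard* if it is NP-hard assuming the Unique Games Conjecture of Khot (2002). A recent preprint proves this conjecture (OpenAI, 2026). With that theorem, which we use only as a black box, "UG-hard" can be read as "NP-hard" throughout.

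Our reduction combines results of Khot and Regev (2008) and of Dinur, Mossel, and Regev (2009). Long codes with a wildcard symbol are a standard device; see Bansal and Khot (2009) and Kumar et al. (2011) for related constructions. The new part is the market built on top of them.

## 3 Preliminaries

### 3.1 Input

An instance $I$ has a set $N$ of $n$ agents and, in house allocation, a set $O$ of objects. The acceptable pairs form a graph with $m$ edges. Each agent has a weak order over its neighbors and prefers each of them to being unmatched. "Prefers" always means "strictly prefers". We write $M(v)$ for the partner of $v$ in the matching $M$, and $V(M)$ for the set of matched vertices. A matching is *perfect* if it matches every agent.

### 3.2 Optimality

Let $\varphi(M',M)$ be the number of agents who prefer $M'$ to $M$, and put
$$\kappa(M)=\max_{M'}\varphi(M',M),\qquad \kappa(I)=\min_M\kappa(M).$$
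Thus $M$ is $k$-stable exactly if $\kappa(M)<k$. A *$\rho$-approximation* returns a matching $M$ with $\kappa(M)\le\rho\,\kappa(I)$.

Let $\omega_M(e)$ be the number of agents on the edge $e$ who prefer $e$ to their situation in $M$. Then $\kappa(M)$ is the maximum $\omega_M$-weight of a matching, so it is computable in polynomial time. A *cover* of $M$ assigns integers $y_v\ge0$ to the vertices so that $y_u+y_v\ge\omega_M(uv)$ on every edge. Egerváry's theorem gives the following.

**Observation 1.** *In the house allocation and marriage models, $\kappa(M)$ is the minimum of $\sum_v y_v$ over the covers of $M$. A minimum cover has values in $\{0,1,2\}$. In house allocation, $\kappa(M)$ is the minimum of $|A|+|B|$ over the sets $A\subseteq N$, $B\subseteq O$ such that every object that an agent $a\notin A$ prefers to $M(a)$ lies in $B$.*

We call such a pair $(A,B)$ a cover as well.

### 3.3 Our problems and contribution

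Fix rational constants $0<c\le s<1$.

> **$(c,s)$-stability**
> *Input:* An instance with $n$ agents that has either a $cn$-stable matching or no $sn$-stable matching.
> *Question:* Which of the two cases holds?

In every polynomial case below, the algorithm also finds an $sn$-stable matching whenever a $cn$-stable one exists.

**Theorem 2 (main theorem).** *The following classification holds, both for complete and for possibly incomplete lists.*

| Model | Polynomial if | UG-hard if |
|---|---|---|
| House allocation, strict or with ties | $s\ge 2c$ | $s<2c$ |
| Marriage with ties | $s\ge2c$ or $s>\frac12$ | $s<\min\{2c,\frac12\}$ |
| Roommates with ties | $s\ge 2c$ | $s<\min\{2c,\frac{2+2c}{5}\}$ |
| Marriage, strict | $s\ge\frac{11}{6}c$ or $s>\frac12$ | $s<\min\{\frac65c,\frac12\}$ |
| Roommates, strict | $s\ge2c$ | $s<\min\{\frac65c,\frac{2+6c}{9}\}$ |

*Moreover, all twelve variants have a polynomial-time 2-approximation. In the eight variants of the first three rows, every constant factor below 2 is UG-hard.*

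The first row is a complete dichotomy. The second is complete apart from the line $s=1/2$, and the third is complete when $c\le1/4$ or $s<1/2$. The entries $s>1/2$ are due to Aziz, Csáji, and Cseh. On the diagonal $s=c$, the last column gives exactly their ranges of hardness, apart from the endpoints $1/2$ and $2/3$.

One padding argument serves all our reductions. It adapts the scaling gadgets of the same authors. Let $0<\alpha<\beta\le1$. A variant *has an $(\alpha,\beta)$-gap* if, for every $\varepsilon>0$, it is UG-hard to distinguish the following cases.

- *Yes:* some perfect matching $M$ has $\kappa(M)\le(\alpha+\varepsilon)n$.
- *No:* $\kappa(I)\ge(\beta-\varepsilon)n$.

**Lemma 3.** *Suppose that a variant has an $(\alpha,\beta)$-gap. Then $(c,s)$-stability is UG-hard in it, even with complete lists, in each of the following cases:*

1. $s<\min\{\beta c/\alpha,\ \beta\}$;
2. *the model is the roommates model, $\beta=\frac12\le s<\frac23$, and $(\frac23-c)/(\frac23-\alpha)<4-6s$.*

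*Proof.* The value $\kappa$ is additive over disjoint unions. An isolated edge has a perfect matching with $\kappa=0$.

For case 1, choose a rational $\lambda$ with $s/\beta<\lambda<\min\{c/\alpha,1\}$. Take a constant number of copies of the gap instance, and add isolated edges so that the copies hold a $\lambda$-fraction of all agents. The two thresholds become $\lambda(\alpha+\varepsilon)<c$ and $\lambda(\beta-\varepsilon)>s$, provided that $\varepsilon$ is small.

For case 2, take two triangles with cyclic preferences, and join them by one edge that both its ends rank last. Against any matching, each triangle has an edge that both its ends prefer, so $\kappa\ge4$. In the perfect matching, two of the six agents get their first choice, so it has $\kappa=4$. Choose a rational $\lambda$ strictly between the two sides of the inequality in case 2. Then $0<\lambda<1$. Padding with these gadgets gives the thresholds $\lambda(\alpha+\varepsilon)+\frac23(1-\lambda)<c$ and $\lambda(\frac12-\varepsilon)+\frac23(1-\lambda)>s$ for small $\varepsilon$.

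Finally, append all missing partners allowed by the model to the ends of the lists. This does not change $\kappa$ for a perfect matching of the old instance. It does not decrease $\kappa(I)$ either. Indeed, let $M$ be a matching of the new instance and $M^-$ its restriction to the old edges. An agent who prefers an old edge to $M^-$ also prefers it to $M$, so $\kappa(M)$ is at least the old value of $\kappa(M^-)$. ∎

## 4 The house allocation model

Section 4.1 presents the 2-approximation, whose proof is the same in all three models. Section 4.2 shows that it is optimal for house allocation.

### 4.1 Approximation

**Theorem 4.** *In all three models, even with ties and incomplete lists, a matching $M$ with $\kappa(M)\le2\kappa(I)$ can be found in polynomial time.*

*Proof.* For a point $x$ in the matching polytope of the acceptability graph, define
$$\omega_x(e)=\sum_{v\in e\cap N}\Bigl(1-\sum_{e'\ni v,\ e'\succeq_v e}x_{e'}\Bigr).$$
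This is affine in $x$, and it equals $\omega_M(e)$ when $x$ is the incidence vector of $M$. Consider the linear program
$$\min z\quad\text{subject to}\quad x\text{ is in the matching polytope},\qquad \sum_{e\in M'}\omega_x(e)\le z\ \text{ for every matching }M'.$$
An optimal matching gives a feasible point, so the optimum satisfies $z\le\kappa(I)$.

The last family of constraints is separated by computing a maximum weight matching. The matching polytope also has a polynomial-time separation algorithm. Hence we can solve the program in polynomial time, and write the optimal $x$ as a convex combination of at most $m+1$ matchings $M_i$ with coefficients $\lambda_i$ (Grötschel, Lovász, and Schrijver, 1988, Chapter 6). The constraints say that
$$\sum_j\lambda_j\varphi(M',M_j)\le z\qquad\text{for every matching }M'.\tag{1}$$
We return the matching $M_i$ with the smallest $\kappa(M_i)$.

The analysis uses the triangle inequality, as in the folklore approximation for center problems. An agent who prefers $M'$ to $M_i$ prefers $M'$ to $M_j$ or prefers $M_j$ to $M_i$. Therefore
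$$\varphi(M',M_i)\le\varphi(M',M_j)+\varphi(M_j,M_i).$$
Averaging over $j$ and using (1) gives $\kappa(M_i)\le z+\sum_j\lambda_j\varphi(M_j,M_i)$. Now average over $i$, and apply (1) with $M'=M_j$:
$$\sum_i\lambda_i\kappa(M_i)\le z+\sum_j\lambda_j\sum_i\lambda_i\varphi(M_j,M_i)\le2z\le 2\kappa(I).\qquad∎$$

### 4.2 Hardness

#### The starting problem

A *unique game* has a set $X$ of variables, a label set $[R]$, and constraints $(u,v,\pi)$, where $u,v\in X$ and $\pi$ is a permutation of $[R]$. A labeling $L:X\to[R]$ satisfies this constraint if $\pi(L(u))=L(v)$. An assignment of lists $L(v)\subseteq[R]$ satisfies it if $\pi(i)\in L(v)$ for some $i\in L(u)$. We use two published results.

**Theorem 5** (Khot and Regev, 2008, Section 3). *For every $\eta>0$ and $\ell\in\mathbb N$, there is an $R$ for which it is UG-hard to distinguish the following two kinds of unique games.*

- *Yes: some labeling satisfies all constraints inside a set $X_0\subseteq X$ with $|X_0|\ge(1-\eta)|X|$.*
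- *No: no assignment of lists of size at most $\ell$ satisfies all constraints inside a set of at least $\eta|X|$ variables.*

Let $\Sigma$ be a finite set, and give $\Sigma^R$ the uniform measure. For $f:\Sigma^R\to[0,1]$, let $\mathrm{Inf}_i^{\le r}(f)\ge0$ be the degree-$r$ influence of coordinate $i$. We only need that these numbers sum to at most $r$, and that permuting the coordinates permutes them accordingly.

**Theorem 6** (Dinur, Mossel, and Regev, 2009, a consequence of Theorem 3.1). *Let $T$ be a symmetric, irreducible, and aperiodic Markov operator on $\Sigma$, and let $\eta>0$. There are $\delta>0$ and $r\in\mathbb N$, independent of $R$, with the following property. If $f,g:\Sigma^R\to[0,1]$ have means at least $\eta$ and $\langle f,T^{\otimes R}g\rangle=0$, then some $i$ has $\mathrm{Inf}_i^{\le r}(f)\ge\delta$ and $\mathrm{Inf}_i^{\le r}(g)\ge\delta$.*

Let $q=|\Sigma|\ge 2$, and designate one symbol $*\in\Sigma$. From a unique game we build a graph $H$ on the set $W=X\times\Sigma^R$ of *points*. For each constraint $(u,v,\pi)$, join $(u,x)$ and $(v,y)$ if
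$$x_i=y_{\pi(i)}\quad\text{or}\quad *\in\{x_i,y_{\pi(i)}\}\qquad\text{for every }i\in[R].$$
A set $F\subseteq W$ is *dense at $v$* if it contains at least $\eta q^R$ points of $\{v\}\times\Sigma^R$.

**Lemma 7.** *For every $\Sigma$ and $\eta>0$, there is an $R$ for which it is UG-hard to distinguish the following cases.*

- *Yes: there are a labeling $L$ and a set $Z\subseteq W$ with $|Z|\le(\eta+1/q)|W|$ such that $\sigma(v,x):=x_{L(v)}$ takes equal values on any two adjacent points outside $Z$.*
- *No: if no edge of $H$ joins $F\subseteq W$ to $F'\subseteq W$, then there are fewer than $\eta|X|$ variables at which both sets are dense.*

*Proof.* Put $T(a,*)=T(*,a)=1/q$ for all $a\in\Sigma$, and $T(a,a)=1-1/q$ for $a\ne*$. All other entries are zero. This operator meets the conditions of Theorem 6, which supplies $\delta$ and $r$. Apply Theorem 5 with $\ell=\lceil2r/\delta\rceil$.

In the yes case, let $Z$ consist of the points $(v,x)$ with $v\notin X_0$ or $x_{L(v)}=*$. The assertion follows from the definition of $H$.

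In the no case, let $f_v,f'_v:\Sigma^R\to\{0,1\}$ be the indicators of $F$ and $F'$ at the variable $v$. Give $v$ the list of coordinates whose degree-$r$ influence on $f_v$ or $f'_v$ is at least $\delta$. It has size at most $\ell$.

Consider a constraint $(u,v,\pi)$ such that both sets are dense at $u$ and at $v$. Put $g(z)=f'_v(y)$, where $y_{\pi(i)}=z_i$ for all $i$. Since no edge joins $F$ to $F'$, we have $\langle f_u,T^{\otimes R}g\rangle=0$. By Theorem 6, the lists satisfy the constraint. So they satisfy all constraints among the variables at which both sets are dense, and there are fewer than $\eta|X|$ such variables. ∎

#### The reduction

**Theorem 8.** *House allocation has a $(\frac12,1)$-gap, even if the lists are strict and complete and $|O|=|N|$.*

*Proof.* Fix an integer $d\ge3$ with $3/d\le\varepsilon$. We apply Lemma 7 with
$$\Sigma=\{(i,j)\in[d]^2:i\ne j\},\qquad q=d(d-1),\qquad\eta=d^{-3},$$
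and an arbitrary symbol as $*$. The *type* of a symbol is its first entry. For distinct $t,j\in[d]$, let
$$C_{t,j}=\{(t,j)\}\cup\{\text{all symbols of type }j\}.$$
For fixed $t$, these sets partition $\Sigma$. Each has $d$ elements, exactly one of which has type $t$. Choose a permutation $g_t$ of $\Sigma$ whose cycles are these sets, and let it act on points by
$$g_t(v,x)=\bigl(v,(g_t(x_1),\dots,g_t(x_R))\bigr).$$
Its orbits on $W$ are the *$t$-blocks*, and each has exactly $d$ points. Blocks with different $t$ are regarded as different, so there are $|W|$ blocks in total. Let $b_t(w)$ be the $t$-block containing $w$.

For each point $w$, create agents $a_w^1,\dots,a_w^d$. For each block $b$, create objects $o_b^1,\dots,o_b^d$. Thus $|N|=|O|=n=d|W|$.

Each point $w$ orders the blocks as follows. The order starts with *segments* $1,\dots,d$. Segment $t$ consists of $b_t(w)$, followed by all other $t$-blocks that contain a neighbor of $w$ in $H$. The remaining blocks come after segment $d$. Unspecified orders are arbitrary.

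Agent $a_w^i$ lists the objects block by block in this order. Within a block, the objects appear by increasing superscript, with one exception: in each block $b=b_t(w)$, the object $o_b^i$ is moved to the front. We call it the *$t$-th reserved object* of $a_w^i$. The instance $I$ so obtained has polynomial size, since $d$ and $R$ are constants.

**Claim.** *In the yes case, some perfect matching $M$ has $\kappa(M)\le(\frac12+\frac3d)n$.*

*Proof.* We have $\sigma(g_tw)=g_t(\sigma(w))$. Hence $\sigma$ maps every $t$-block bijectively onto one of the sets $C_{t,j}$. In particular, every $t$-block has exactly one point $w$ for which $\sigma(w)$ has type $t$. Give each agent $a_w^i$ its $t$-th reserved object, where $t$ is the type of $\sigma(w)$. This defines a perfect matching $M$.

Call a $t$-block *high* if it is mapped onto $C_{t,j}$ with $j>t$. The number of $t$-blocks mapped onto $C_{t,j}$ is $|\sigma^{-1}((t,j))|=|W|/q$. There are $q/2$ pairs with $j>t$, so exactly half of all blocks are high.

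Let $A$ consist of the agents of the points in $Z$. Let $B$ consist of the objects of the blocks that are high or meet $Z$. Each point lies in $d$ blocks, so
$$|A|+|B|\le d|Z|+\frac n2+d^2|Z|\le\frac n2+(d+1)\Bigl(\eta+\frac1q\Bigr)n\le\Bigl(\frac12+\frac3d\Bigr)n.$$

It remains to check that $(A,B)$ is a cover. Let $w\notin Z$, and let $j$ be the type of $\sigma(w)$. Each agent of $w$ holds the first object of its segment $j$. So any object it prefers belongs to a $t$-block $b$ with $t<j$ that contains $w$ or a neighbor of $w$. If $b$ meets $Z$, its objects are in $B$. Otherwise $b$ contains a point with the symbol $\sigma(w)$. This symbol has type $j$, so $b$ is mapped onto $C_{t,j}$ and is high. ■

**Claim.** *In the no case, every matching $M$ has $\kappa(M)\ge(1-\frac3d)n$.*

*Proof.* Let $(A,B)$ be a minimum cover of $M$. If $B=O$, we are done. Otherwise every agent outside $A$ is matched, because the lists are complete. Call an agent *free* if it is outside $A$ and its object is outside $B$. At most $|A|+|B|=\kappa(M)$ agents are not free, so it suffices to show that at most $3n/d$ agents are free.

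A free agent holds its favorite object in $O\setminus B$. If this is not one of its reserved objects, then it has the smallest superscript among the objects of its block that lie outside $B$. Each block has at most one such object. So at most $|W|=n/d$ free agents hold an object that is not reserved for them.

Let $F_t$ be the set of points that have a free agent holding its $t$-th reserved object. For $t<t'$, no edge of $H$ joins $F_t$ to $F_{t'}$. To see this, suppose that $w\in F_t$ is adjacent to $w'\in F_{t'}$. The block $b_t(w)$ has an object outside $B$, and this block is in segment $t$ of $w'$. Every agent of $w'$ prefers that object to its $t'$-th reserved object, which contradicts $w'\in F_{t'}$.

Call a variable *exceptional* if at least two of the sets $F_t$ are dense at it. By Lemma 7, at most $\binom d2\eta|X|$ variables are exceptional. Their points have at most $n/(2d)$ agents in total.

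Now let $v$ be a variable that is not exceptional. The points of $\{v\}\times\Sigma^R$ have $dq^R$ agents. Their $t$-th reserved objects belong to the $t$-blocks inside $\{v\}\times\Sigma^R$, which have $q^R$ objects in total. So for every $t$, at most $q^R$ of these agents hold their $t$-th reserved object. If $F_t$ is not dense at $v$, at most $d\eta q^R$ free agents among them do so. At most one $F_t$ is dense at $v$. Hence at most
$$q^R+d^2\eta q^R=\Bigl(\frac1d+\frac1{d^2}\Bigr)dq^R$$
of these agents are free and hold one of their reserved objects.

Altogether, the number of free agents is at most
$$\Bigl(\frac1d+\frac1{2d}+\frac1d+\frac1{d^2}\Bigr)n\le\frac{3n}d.\qquad■$$

The two claims prove the theorem. ∎

## 5 The marriage and roommates models

Theorem 4 applies to both models. We improve it for strict marriage instances in Section 5.1 and prove the lower bounds in Section 5.2.

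### 5.1 Approximation

**Theorem 9.** *In the marriage model with strict, possibly incomplete lists, a matching $M$ with $\kappa(M)\le\frac{11}6\kappa(I)$ can be found in polynomial time.*

*Proof.* Compute a stable matching $M_0$ (Gale and Shapley, 1962). Draw an *arc* $u\to v$ whenever $u$ prefers $v$ to $M_0(u)$. By stability and strictness, $v$ then prefers $M_0(v)$ to $u$. So each edge gives at most one arc.

Let $J$ be the marriage instance whose edges are the arcs, with the following preferences. Each agent ranks its entering arcs above its leaving arcs, and uses its original order within each group. Compute a stable matching $K$ of $J$. Let $M_1$ consist of $K$ and the edges of $M_0$ that avoid $V(K)$. We return whichever of $M_0$ and $M_1$ has the smaller $\kappa$.

For $S\subseteq N$, define
$$f(S)=\tfrac12|S|+\bigl|\{e\in M_0:|e\cap S|=1\}\bigr|.$$
Adding or removing one agent changes $f$ by at most $3/2$.

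**Claim.** $\kappa(M_1)\le f(V(K))$.

*Proof.* Give value 1 to the heads of the arcs in $K$, and to the agents outside $V(K)$ whose $M_0$-partner is in $V(K)$. Give value 0 to all others. The values sum to $f(V(K))$.

An agent $u$ of value 0 is either a tail of $K$, or is unmatched in $K$ and has the same situation in $M_1$ as in $M_0$. Suppose that it prefers $v$ to $M_1(u)$. Then $u\to v$ is an arc, and in $J$ the agent $u$ prefers this arc to its situation in $K$. As $K$ is stable, $v$ is the head of an arc of $K$ whose tail it prefers to $u$. So $v$ has value 1 and $\omega_{M_1}(uv)=1$.

It follows that an edge of positive weight has an end of value 1, and that an edge of weight 2 has two such ends. Thus the values form a cover. ■

Let $M^*$ be an optimal matching, and let $y$ be a minimum cover of $M^*$. Let $P$ be the set of agents who prefer $M_0$ to $M^*$, and let $Q$ be the set of agents who prefer $M^*$ to $M_0$. All other agents have the same situation in both matchings. For $u\in Q$, the edge $uM^*(u)$ is an arc leaving $u$, so $M^*(Q)\subseteq P$. Define
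$$K^*=\{uM^*(u):u\in Q,\ y_u=0,\ y_{M^*(u)}=1\},$$
$$C=Q\cup\{v:y_v\ge1\},\qquad D=C\setminus V(K^*).$$
Note that $V(K^*)\subseteq C$.

If $u\to v$ is an arc and $u\notin Q$, then $u$ prefers $v$ to $M^*(u)$, so $y_u+y_v\ge1$. Thus $C$ meets every arc, and its indicator is a cover of $M_0$. This gives
$$\kappa(M_0)\le2|K^*|+|D|.\tag{2}$$

**Claim.** $|V(K)\,\triangle\,C|\le|D|$.

*Proof.* We first show that $K^*$ is stable in $J-D$. Suppose that an arc $u\to v$ with $u,v\notin D$ blocks it. Heads of $K^*$ prefer their entering arcs to all leaving arcs, so $u$ is a tail of $K^*$ or lies outside $C$. In both cases $y_u=0$, and $u$ prefers $v$ to $M^*(u)$. Hence $y_v\ge1$. As $v\notin D$, the agent $v$ is a head of $K^*$ and $y_v=1$. So $\omega_{M^*}(uv)=1$, which means that $v$ prefers its arc in $K^*$ to $u\to v$. This is a contradiction.

The set $V(K)\triangle V(K^*)$ consists of the ends of the alternating paths in $K\triangle K^*$. Each such path has an end in $D$. Otherwise it lies in $J-D$, since its inner vertices belong to $V(K^*)$, and none of its edges blocks either matching. The first vertex of the path is unmatched in one of the two matchings, so the second vertex must prefer the second edge to the first. Then the third vertex must prefer the third edge to the second, and so on. The last edge therefore blocks one of the matchings, which is impossible.

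An end in $D$ is unmatched in $K^*$, so it lies in $V(K)$. Hence at most $|D\cap V(K)|$ ends lie outside $D$. The set $V(K)\triangle C$ consists of these ends and of $D\setminus V(K)$, which proves the claim. ■

Partition $D$ into five sets. The set $Y_2$ contains the agents with $y=2$. The sets $P_1$, $Q_1$, and $E_1$ contain the agents of $D$ with $y=1$ that lie in $P$, in $Q$, and in neither, respectively. The set $Q_0$ contains the agents of $D$ with $y=0$, all of whom lie in $Q$. By Observation 1,
$$\kappa(I)=|K^*|+2|Y_2|+|P_1|+|Q_1|+|E_1|.\tag{3}$$

Let $P_0=\{v\in P:y_v=0\}$. If $v\in P_0$ and $u=M_0(v)$, then $y_u\ge\omega_{M^*}(uv)\ge1$ and $u\in P\cup Q$. If $u\in P$, this weight is 2. Therefore
$$M_0(P_0)\subseteq Y_2\cup Q_1.\tag{4}$$
From $M^*(Q)\subseteq P$ and the definition of $K^*$, we also get
$$M^*(Q_0)\subseteq Y_2\cup P_0,\qquad M^*(Q_0\cup Q_1)\subseteq Y_2\cup P_1\cup P_0.$$
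Since $|P_0|\le|Y_2|+|Q_1|$ by (4), these inclusions give
$$|Q_0|\le2|Y_2|+|Q_1|,\qquad|Q_0|\le2|Y_2|+|P_1|.\tag{5}$$

Next, consider an edge $uv\in M_0$ with $u\in C$ and $v\notin C$. If $v\in P$, then $v\in P_0$, and $u\in Y_2\cup Q_1$ by (4). Otherwise $uv\in M^*$, and $u\in Y_2\cup E_1$. So there are at most $|Y_2|+|Q_1|+|E_1|$ such edges. The two claims now yield
$$\kappa(M_1)\le f(C)+\tfrac32|D|\le|K^*|+2|D|+|Y_2|+|Q_1|+|E_1|.\tag{6}$$

By (5), we have $7|Q_0|\le14|Y_2|+4|P_1|+3|Q_1|$. Combining this with (2), (6), and (3), we obtain
$$\begin{aligned}5\kappa(M_0)+\kappa(M_1)&\le11|K^*|+7|D|+|Y_2|+|Q_1|+|E_1|\\&\le11|K^*|+22|Y_2|+11|P_1|+11|Q_1|+8|E_1|\ \le\ 11\kappa(I).\end{aligned}$$
So one of the two matchings has $\kappa\le\frac{11}6\kappa(I)$. ∎

### 5.2 Hardness

**Theorem 10.** *The marriage and roommates models have a $(\frac14,\frac12)$-gap if ties are allowed, and a $(\frac5{12},\frac12)$-gap with strict lists.*

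*Proof.* A marriage instance is a roommates instance with incomplete lists, so it suffices to treat the marriage model. Let $I$ be an instance from Theorem 8, with $n$ agents and $n$ objects. Its agents become men.

*With ties.* Turn every object into a woman who is indifferent among all men. The new instance has $2n$ agents. The value $\kappa(M)$ does not decrease for any matching. It is unchanged for a perfect matching, in which no woman can improve. This gives the first gap.

*With strict lists.* We adapt the element gadget of Aziz, Csáji, and Cseh. For each object $o$, create women $w_o,w'_o,r_o$ and men $m_o,m'_o$. Every $a\in N$ replaces $o$ in his list by $w_o\succ w'_o$. The new agents have the following lists, where $[N]$ is any strict order of $N$:
$$\begin{array}{ll}w_o:\ m_o\succ[N]\succ m'_o,\qquad&m_o:\ w_o\succ r_o,\\ w'_o:\ m'_o\succ[N],&m'_o:\ w_o\succ w'_o,\\ r_o:\ m_o.&\end{array}$$
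The resulting instance $\hat I$ has $6n$ agents.

**Claim.** *For every perfect matching $M$ of $I$, there is a perfect matching $\hat M$ of $\hat I$ with $\kappa(\hat M)\le\kappa(M)+2n$.*

*Proof.* Use the edges $aw_{M(a)}$ for $a\in N$, and the edges $m_or_o$ and $m'_ow'_o$ for $o\in O$. Let $(A,B)$ be a minimum cover of $M$. Give value 2 to every $w_o$, value 1 to every $a\in A$ and to every $w'_o$ with $o\in B$, and value 0 to all others.

Only the edges $aw'_o$ need to be checked. The woman $w'_o$ has her first choice. The man $a$ prefers her to his partner exactly if he prefers $o$ to $M(a)$, and in that case $a\in A$ or $o\in B$. So the values form a cover. ■

**Claim.** *Every matching $\hat M$ of $\hat I$ has $\kappa(\hat M)\ge\kappa(I)+2n$.*

*Proof.* Let $y$ be a minimum cover of $\hat M$. We define a matching $M$ of $I$. Give $o$ to the partner of $w_o$ if he is in $N$. Otherwise give it to the partner of $w'_o$ if he is in $N$. If both partners are in $N$, we say that the partner of $w'_o$ is *displaced at $o$*.

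Let $A$ consist of the men in $N$ who are displaced or have $y\ge1$, and let $B=\{o:y_{w'_o}\ge1\}$. If $a\notin A$ prefers $o$ to $M(a)$, then he prefers $w'_o$ to $\hat M(a)$, and so $o\in B$. Thus $(A,B)$ is a cover of $M$.

For every $o$, the values of $r_o,m_o,w_o,m'_o$ sum to at least 2. Indeed, if $m_ow_o\notin\hat M$, this edge has weight 2. Otherwise the disjoint edges $r_om_o$ and $m'_ow_o$ have weight 1 each. Therefore the five agents created for $o$ have total value at least 2, and at least 3 if $o\in B$.

If a man is displaced at $o$, then $m'_o$ is unmatched, and both $m_ow_o$ and $m'_ow'_o$ have weight 2. The five agents then have total value at least 4. Summing over all objects and all men in $N$ gives
$$\kappa(\hat M)=\sum_vy_v\ge2n+|A|+|B|\ge2n+\kappa(I).\qquad■$$

The thresholds of Theorem 8 become $(\frac52+\varepsilon)n$ and $(3-\varepsilon)n$. Dividing by $6n$ gives the second gap. ∎

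*Proof of Theorem 2.* Suppose that $\kappa(I)<cn$. A $\rho$-approximation with $s\ge\rho c$ returns a matching with $\kappa(M)<sn$, and this inequality can be tested. So Theorems 4 and 9 give the polynomial cases that depend on $c$.

In the marriage model, break the ties arbitrarily and compute a stable matching. Every edge then has weight at most 1, so $\kappa\le n/2$. This is the argument of Aziz, Csáji, and Cseh for $s>1/2$.

Case 1 of Lemma 3, applied to Theorems 8 and 10, gives the hardness in the house allocation and marriage models. It also gives the hardness in the roommates model when $s<1/2$. For $s\ge1/2$, the last inequality in case 2 is equivalent to $s<(2+2c)/5$ when $\alpha=1/4$, and to $s<(2+6c)/9$ when $\alpha=5/12$. Each of these implies $s<2/3$, because $c\le s$.

Finally, let $1\le\rho<2$. A $\rho$-approximation would solve $(c,s)$-stability for $c=1/5$ and any rational $s$ with $\rho c\le s<2c$. This problem is UG-hard in the first three rows. ∎

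## 6 Conclusion and open questions

The smallest number of agents who can improve simultaneously can be approximated within a factor of 2 in every model. In eight of the twelve variants, any better constant is UG-hard. Ties leave the known thresholds of the exact problem unchanged in the marriage model, but they change its approximability: the factor $11/6$ is achievable without ties and UG-hard with them.

Three questions are not settled here.

1. What is the best factor for strict lists in the two markets without objects? Our bounds place it between $6/5$ and $11/6$ in the marriage model, and between $6/5$ and 2 in the roommates model.
2. What is the complexity of $(c,\frac12)$-stability in the marriage model with ties for $\frac14<c<\frac12$?
3. Where is the boundary of tractability in the roommates model with ties when $c>1/4$ and $s\ge1/2$? Theorem 2 gives only bounds in this region.
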